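\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tol}{\xrightarrow{\mathcal L}}
\newcommand{\eql}{\overset{\mathcal L}{=}}

\begin{document}

\title[Limit laws for the product of partial sums]
{Limit laws and their domains of attraction for the product of partial sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S_n$ be the partial sums of positive, non-degenerate, independent identically distributed random variables. With no assumption on moments or tails, we determine when $\log(S_1S_2\cdots S_n)$ can be centered and normed to have a non-degenerate limit law. This is possible if and only if the summands are attracted to a stable law, or else have a slowly varying tail and a logarithm in the domain of attraction of an extreme value law. We list the limit laws, and show that each of these limit theorems has an almost sure version.
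\end{abstract}

\maketitle

\section{Introduction}

Throughout, $X,X_1,X_2,\dots$ are independent identically distributed (i.i.d.), positive and non-degenerate random variables, and $S_n=X_1+\dots+X_n$. The study of the product $S_1\cdots S_n$ began with Arnold and Villase\~nor \cite{AV}. They met its logarithm, for exponential $X$, as a sum of record values, and proved that it is asymptotically normal. Rempa{\l}a and Weso{\l}owski \cite{RW} showed that a finite variance is enough.

\medskip\noindent
\textbf{Theorem RW.} If $\E X=\mu$ and $\operatorname{Var}X=\sigma^2<\infty$, then, with $\Phi$ standard normal,
\[
\Big(\frac{\prod_{k=1}^nS_k}{n!\,\mu^n}\Big)^{\mu/(\sigma\sqrt n)}\tol e^{\sqrt2\,\Phi}.
\]

Qi \cite{Qi} carried this over to stable laws, among which we count the normal law.

\medskip\noindent
\textbf{Theorem Q.} If $\E X=\mu$ and $(S_n-n\mu)/B_n\tol Z$, where $Z$ is stable with index $\alpha\in(1,2]$, then
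\[
\Big(\frac{\prod_{k=1}^nS_k}{n!\,\mu^n}\Big)^{\mu/B_n}\tol \exp\big(\Gamma(1+\alpha)^{1/\alpha}Z\big).
\]

The index $\alpha=1$ was considered by Lu and Qi \cite{LQ}. Functional versions are in \cite{ZH,Ko} and almost sure versions in \cite{GR,Go,GK}. Miao \cite{Mi}, whose paper is our starting point, proved weak and almost sure limit theorems, under finite variance, for the product of the leave-one-out sums $S_{n,k}=S_n-X_k$.

All these results start from a hypothesis on $X$. They do not say whether it is necessary, or which other limit laws the product can have. Put
\[
G_n=\frac1n\sum_{k=1}^n\log S_k .
\]
We ask for which $X$ there are constants $a_n>0$, $b_n$ and a non-degenerate real random variable $Y$ such that
\begin{equation}\label{conv}
\frac{G_n-b_n}{a_n}\tol Y .
\end{equation}
Equivalently, $(e^{-nb_n}\prod_{k\le n}S_k)^{1/(na_n)}$ should converge to a non-degenerate law on $(0,\infty)$.

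Let $g_\gamma(w)=(w^\gamma-1)/\gamma$ for $\gamma>0$, and $g_0(w)=\log w$. Our main result (Theorems \ref{direct} and \ref{converse}) is that \emph{\eqref{conv} is possible if and only if one of the following conditions holds.}
\begin{enumerate}
\item[(I)] $X$ is in the domain of attraction of a stable law with index $\alpha\in[1,2]$.
\item[(II)] $\PP(X>x)$ is regularly varying with index $-\alpha$, where $0<\alpha<1$.
\item[(III)] $\PP(X>x)$ is slowly varying, and for some $\gamma\ge0$, $a_n>0$ and $b_n$,
\begin{equation}\label{mda}
n\PP\big(\log X>b_n+a_ng_\gamma(w)\big)\to1/w\qquad(w>0).
\end{equation}
\end{enumerate}
The type of $Y$ determines the case and its parameter. In particular, the hypotheses of Theorems RW and Q are necessary. We also show that \eqref{conv} always implies its almost sure version (Theorem \ref{as}).

The main point is the necessity, on which we know of no earlier result. A complementary problem, posed in \cite{AV}, was recently solved in \cite{Rec}. There $X$ stays exponential, and the logarithm is replaced by a general increasing function.

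For sums and maxima, a classification of this kind comes from splitting the sample into blocks, which gives a functional equation for the limit law. The statistic $G_n$ is a nonlinear functional of the whole path and satisfies no such equation. When $S_n$ is concentrated about a constant, we recover an equation by linearizing. Otherwise we show that one holds asymptotically in the upper tail of $Y$. A large value of $G_n$ is produced by one large summand $X_j$ while $S_{n,j}$ stays moderate, and this is enough to determine the tail of $X$.

We write $u_n\asymp v_n$ if $u_n/v_n$ is bounded away from $0$ and $\infty$, and $U_n=O_P(u_n)$ if $U_n/u_n$ is tight. The letter $C$ denotes a positive constant that may change from place to place, and $n_1=\lfloor n/2\rfloor$. Standard facts on regular variation, triangular arrays and extremes are taken from \cite{BGT,Ka,Re}.

\section{Limit theorem}

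Let $(t_i,w_i)$ be the points of a Poisson process on $(0,\infty)^2$ with intensity $dt\,w^{-2}dw$. Define a stable subordinator and an extremal process by
\[
L_\alpha(t)=\sum_{t_i\le t}w_i^{1/\alpha}\quad(0<\alpha<1),\qquad W(t)=\max_{t_i\le t}w_i,
\]
and put
\[
Y_\alpha=\alpha\int_0^1\log L_\alpha(t)\,dt,\qquad Y^*_\gamma=\int_0^1g_\gamma(W(t))\,dt .
\]
The integrals are finite, because the integrands are non-decreasing and at least $\log W(t)\eql\log t+\log W(1)$. Since $L_\alpha(t)^\alpha$ is the $\ell^{1/\alpha}$ norm of $(w_i)_{t_i\le t}$,
\begin{equation}\label{order}
Y_0^*<Y_\alpha<Y_{\alpha'}\quad\text{a.s.}\qquad(0<\alpha<\alpha'<1).
\end{equation}

\begin{thm}\label{direct}
Relation \eqref{conv} holds under each of {\rm(I)--(III)}, as follows.
\begin{enumerate}
\item[(I)] If $(S_n-n\mu_n)/B_n\tol Z$ with $Z$ stable of index $\alpha\in[1,2]$, take $a_n=B_n/(n\mu_n)$, suitable $b_n$, and $Y=\Gamma(1+\alpha)^{1/\alpha}Z$.
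\item[(II)] If $n\PP(X>B_n)\to1$, take $a_n=1/\alpha$, $b_n=\log B_n$ and $Y=Y_\alpha$.
\item[(III)] Take $a_n$, $b_n$ from \eqref{mda} and $Y=Y_\gamma^*$.
\end{enumerate}
\end{thm}

For $\alpha>1$ this is Theorem Q. The other cases rest on the classical limit theorems for sums and maxima (see Darling \cite{Da} for slowly varying tails), together with a bound for the first factors. We arrange the proof so that its lemmas also serve for the converse.

For an arbitrary $X$ let
\[
m(x)=\E\min(X,x),\qquad \theta(x)=\frac{m(x)}x,\qquad \rho(x)=\frac{\PP(X>x)}{\theta(x)}\in[0,1].
\]
Then $\rho(x)=xm'(x)/m(x)$ outside a countable set. The function $\theta$ is continuous and decreases from $1$ to $0$, strictly where it is less than $1$. For $t\ge2$ define $c(t)$ by $\theta(c(t))=1/t$, and put $\ell=\log c$. Then $\ell$ is locally Lipschitz and, outside a countable set,
\begin{equation}\label{der}
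t\ell'(t)=\frac1{1-\rho(c(t))}\ge1 .
\end{equation}
We measure fluctuations on the scale
\[
\lambda(t)=\frac1t\Big(2+\int_2^tu\ell'(u)\,du\Big)\ge1 .
\]
It satisfies $t\lambda'=t\ell'-\lambda$, and for $2\le s\le t$,
\begin{gather}
\ell(t)-\ell(s)=\lambda(t)-\lambda(s)+\int_s^t\lambda(u)\frac{du}u,\label{id}\\
s\big(\ell(t)-\ell(s)\big)\le t\lambda(t)-s\lambda(s)\le t\big(\ell(t)-\ell(s)\big).\label{ineq}
\end{gather}
With $D_n=n^{-1}\sum_{k\le n}(\ell(n)-\log S_k)^+$ we have
\begin{equation}\label{sand}
\frac12\log^+\frac{S_{n_1}}{c(n)}-D_n\le G_n-\ell(n)\le\log\frac{S_n}{c(n)} .
\end{equation}
Finally, let $\hat S_k=\max(S_k,c(2))$. Almost surely $\hat S_k=S_k$ for all large $k$.

\begin{lem}\label{basic}
Let $n\ge2$ and $K\ge1$.
\begin{enumerate}
\item[(a)] $\PP(S_k>x)\le k\theta(x)$ and $\PP(S_k\le x)\le e^{1-k\theta(x)/2}$.
\item[(b)] $\PP\big(S_{n_1}>c(Kn)/(6K)\big)\ge1/(16K)$ and $\PP(S_n\le8c(n))\ge1/8$.
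\item[(c)] $\E\sum_{k\le n}(\ell(n)-\log\hat S_k)^+\le2e\,n\lambda(n)$. Hence $D_n=O_P(\lambda(n))$.
\item[(d)] Suppose that, along a subsequence, $n\theta(x_n)\to1$ and $m(yx_n)\sim m(x_n)$ for every $y>0$. Then $S_{\lceil nt\rceil}/x_n\to t$ in probability for every $t>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $U=\sum_{j\le k}\min(X_j/x,1)$, so that $\operatorname{Var}U\le\E U=k\theta(x)$.

(a) If $S_k>x$ then $U\ge1$. Also $\E e^{-X/x}\le1-\theta(x)/2$. Both bounds now follow from Markov's inequality.

(b) For $k=n_1$ and $x=c(Kn)$ we have $\E U\ge1/(3K)$. The Paley--Zygmund inequality gives $\PP(U>\E U/2)\ge\E U/(4+4\E U)\ge1/(16K)$. For $k=n$ and $x=c(n)$ we have $\PP(S_n=xU)\ge(1-1/n)^n\ge1/4$ and $\PP(U>8)\le1/8$.

(c) The expectation equals $\int_2^n\sum_{k\le n}\PP(S_k\le c(t))\,\ell'(t)\,dt$. By (a), the sum is at most $2et$.

(d) For each $y>0$,
\[
n\PP(X>yx_n)\le\frac{2n\,(m(yx_n)-m(yx_n/2))}{yx_n}\to0 .
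\]
So the summands may be truncated at $yx_n$. The truncated sum divided by $x_n$ has mean $t+o(1)$ and variance at most $ty+o(1)$, and $y$ is arbitrary.
\end{proof}

We shall use three regularity conditions.
\begin{enumerate}
\item[(R1)] $\lambda(2t)\le C\lambda(t)$ for $t\ge2$.
\item[(R2)] There is $C_1\ge2$ such that, for every $K$, we have $\lambda(s)\le C_1\lambda(t)$ whenever $s_0(K)\le s\le t\le Ks$.
\item[(R3)] $\rho(x)\ge\delta$ for some $\delta>0$ and all large $x$.
\end{enumerate}
Since $t\lambda(t)$ increases, (R1) and \eqref{ineq} give
\begin{equation}\label{poly}
\ell(Kt)-\ell(t)\le K\lambda(Kt)\le CK^C\lambda(t)\qquad(K\ge1).
\end{equation}
By Lemma \ref{basic}(a) there is then $p_0\in(0,1)$ such that
\begin{equation}\label{up}
\PP\big(\log S_{2n}-\ell(n)>y\lambda(n)\big)\le Cy^{-p_0}\qquad(y>0).
\end{equation}
Iterating (R2) with $K=C_1^2$ gives
\begin{equation}\label{potter}
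\lambda(s)\le C(t/s)^{1/2}\lambda(t)\qquad(2\le s\le t).
\end{equation}

\begin{lem}\label{integral}
Assume {\rm(R1)}, {\rm(R2)} and $a_n\asymp\lambda(n)$. Let $Z_n(t)=(\log S_{\lceil nt\rceil}-b_n)/a_n$ for $0<t\le1$. Suppose that, along a subsequence, the finite-dimensional laws of $Z_n$ converge to those of a real process $Z$ with non-decreasing integrable paths. Then $(G_n-b_n)/a_n\tol\int_0^1Z(t)\,dt$ along it.
\end{lem}

\begin{proof}
We have $(G_n-b_n)/a_n=\int_0^1Z_n$. Upper and lower Riemann sums show that $\int_\eta^1Z_n\tol\int_\eta^1Z$ for every $\eta\in(0,1)$. Tightness of $Z_n(1)$ and Lemma \ref{basic}(b) give $b_n=\ell(n)+O(\lambda(n))$. For $N=\lceil\eta n\rceil$,
\[
\frac1n\sum_{k\le N}|\log S_k-\ell(n)|\le\frac Nn\Big(D_N+\ell(n)-\ell(N)+\log^+\frac{S_n}{c(n)}\Big).
\]
By Lemma \ref{basic}(c), \eqref{id}, \eqref{up} and \eqref{potter}, the right side divided by $\sqrt\eta\,\lambda(n)$ is tight, uniformly in $\eta$ and $n\ge2/\eta$. Let $\eta\downarrow0$.
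\end{proof}

\begin{lem}\label{heavy}
Assume {\rm(R1)--(R3)}, \eqref{mda} and $a_n\asymp\lambda(n)$. Along a subsequence on which $a_n\to\infty$, we have $(G_n-b_n)/a_n\tol Y^*_\gamma$. If $\gamma=0$ and $1/a_n\to\alpha>0$ along a subsequence, then $\alpha<1$ and $(G_n-b_n)/a_n\tol Y_\alpha$ along it.
\end{lem}

\begin{proof}
Let $M_k=\max_{j\le k}X_j$. By \eqref{mda}, the finite-dimensional laws of $(\log M_{\lceil nt\rceil}-b_n)/a_n$ converge to those of $g_\gamma(W(t))$. For $x=\exp(b_n+a_ng_\gamma(w))$, the sequence $n\theta(x)$ is bounded by (R3). If $a_n\to\infty$, then for $k\le n$ and $\eta>0$,
\[
\PP(M_k\le x,\ S_k>xe^{\eta a_n})\le n\theta(x)e^{-\eta a_n}\to0 .
\]
Letting $w$ run through a fine grid, we get $(\log S_{\lceil nt\rceil}-\log M_{\lceil nt\rceil})/a_n\to0$ in probability. So Lemma \ref{integral} applies with $Z=g_\gamma(W)$.

In the second case $n\PP(X>xe^{b_n})\to x^{-\alpha}$. By (R3),
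\[
\limsup_n\int_0^xn\PP(X>ue^{b_n})\,du\le\delta^{-1}x^{1-\alpha}.
\]
Fatou's lemma gives $\alpha<1$. The same bound shows that the summands below $xe^{b_n}$ are negligible as $x\downarrow0$. Hence $e^{-b_n}S_{\lceil nt\rceil}$ converges to $L_\alpha(t)$, and Lemma \ref{integral} applies with $Z=\alpha\log L_\alpha$.
\end{proof}

Let $\xi$ be a L\'evy process with $\E e^{is\xi(t)}=e^{t\psi(s)}$. Since $\xi(t)=O(t^{1/3})$ a.s.\ as $t\downarrow0$, we may put
\[
I_u=\int_0^u\xi(t)\frac{dt}t=\int_0^u\log\frac ut\,d\xi(t).
\]
Then
\begin{equation}\label{ups}
\E e^{isI_u}=e^{u\Psi(s)},\qquad\Psi(s)=\int_0^\infty\psi(sx)e^{-x}\,dx .
\end{equation}
This is the Upsilon transform, see \cite{BMS}. By the uniqueness theorem for Laplace transforms, $\Psi$ determines $\psi$. Adding a drift to $\xi$ shifts $I_1$ by the same amount. If $\xi$ is stable with index $\alpha$, then $I_1\eql\Gamma(1+\alpha)^{1/\alpha}\xi(1)+\text{const}$.

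\begin{lem}\label{lin}
Along a subsequence, let $\mu_n>0$, $0<a_n\to0$ and $B_n=na_n\mu_n$. Suppose that $(S_k-k\mu_n)/B_n$ converges in law for $k=n$ or for $k=n_1$. Then
\[
\xi_n(t)=(S_{\lfloor nt\rfloor}-\lfloor nt\rfloor\mu_n)/B_n
\]
converges in $D[0,\infty)$ to a L\'evy process $\xi$ without negative jumps. Jointly with this, if $n'\le n''$, $n'/n\to u'>0$ and $n''/n\to u''<\infty$, then
\[
\frac1{na_n}\sum_{n'<k\le n''}\log\frac{S_k}{k\mu_n}\tol I_{u''}-I_{u'} .
\]
\end{lem}

\begin{proof}
If the row sums of an array with i.i.d.\ rows of growing length converge in law, then the array is infinitesimal and its partial sum processes converge to a L\'evy process. This is Skorokhod's theorem, see \cite[Chapters 15 and 16]{Ka}. Since $(X-\mu_n)/B_n\to0$ in probability and $X$ is non-degenerate, $B_n\to\infty$ and $\mu_n/B_n\to0$. The jumps of $\xi_n$ exceed $-\mu_n/B_n$, so $\xi$ has no negative jumps. The last assertion follows from $S_k/(k\mu_n)=1+a_n(n/k)\xi_n(k/n)$.
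\end{proof}

\begin{lem}\label{mom}
Assume one of {\rm(I)--(III)}, and let $a_n$ be as in Theorem \ref{direct}.
\begin{enumerate}
\item[(a)] Conditions {\rm(R1)} and {\rm(R2)} hold, and $na_n$ is regularly varying with index at least $1/2$. In case {\rm(I)}, $a_n\to0$. In cases {\rm(II)} and {\rm(III)}, {\rm(R3)} holds and $a_n\asymp\lambda(n)$. In case {\rm(III)}, $a_n\to\infty$.
\item[(b)] There are $p\in(0,1)$ and constants $e_k$ such that
\[
\E\Big(\sum_{k\le n}|\log\hat S_k-e_k|\Big)^p\le C(na_n)^p .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) In case (I), either $\E X<\infty$ or the tail is regularly varying with index $-1$, so $\rho(x)\to0$. Then $m$ is slowly varying, $c$ is regularly varying with index $1$, and $\lambda(t)\to1$. Lemma \ref{basic}(d) gives $S_n/c(n)\to1$ in probability. Hence $B_n=o(c(n))$ and $n\mu_n\sim c(n)$. So $a_n\to0$, and $na_n$ has index $1/\alpha$.

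In the other two cases \eqref{mda} holds, with $\gamma=0$ in (II), and $a_n$ is regularly varying with index $\gamma$. Karamata's theorem gives $\rho(x)\to1-\alpha$, where we put $\alpha=0$ in (III). Therefore
\[
(\ell(un)-b_n)/a_n\to g_\gamma\big(u/(1-\alpha)\big),
\]
and $\ell(2n)-\ell(n)\asymp a_n$. By \eqref{ineq}, $n\lambda(n)\asymp\sum_{2^i\le n}2^ia_{2^i}\asymp na_n$, which gives (R1) and (R2). In case (III), $t\ell'(t)\to\infty$ by \eqref{der}, so $a_n\to\infty$.

(b) Let $N\ge2$ be a power of $2$. By \eqref{up}, Lemma \ref{basic}(c) and the monotonicity of $\hat S_k$,
\begin{equation}\label{crude}
\PP\Big(\max_{N\le k<2N}|\log\hat S_k-\ell(N)|>y\lambda(N)\Big)\le Cy^{-p_0}.
\end{equation}
In particular, finitely many $k$ may be ignored. For large $N$ and $N\le k<2N$, put $e_k=\log(k\mu_N)$ in case (I) and $e_k=\ell(N)$ otherwise. Let $\Delta_N=\max_{N\le k<2N}|\log\hat S_k-e_k|$. We claim that
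\[
\PP(\Delta_N>ya_N)\le Cy^{-p_0/4}\qquad(y\ge1).
\]
In cases (II) and (III) this follows from \eqref{crude}.

In case (I), $\E|S_N-N\mu_N|^{1/2}\le CB_N^{1/2}$, since the moments of order below $\alpha$ converge \cite{AG}. Moreover, $\PP(\max_{k\le N}|U_k|>x)\le C\PP(|U_N|>x/C)$ for the partial sums $U_k$ of any i.i.d.\ sequence, with a universal $C$ \cite{MS}. Thus
\[
\PP\Big(\max_{k\le2N}|S_k-k\mu_N|>yB_N/2\Big)\le Cy^{-1/2}.
\]
This gives $\PP(\Delta_N>ya_N)\le Cy^{-1/2}$ for $y\le1/a_N$. By monotonicity it gives the bound $Cy^{-1/4}$ for $y\le a_N^{-2}$. For larger $y$ we have $ya_N\ge\sqrt y$, and \eqref{crude} applies, because $\lambda(N)$ and $e_k-\ell(N)$ are bounded. The claim follows.

For $p<p_0/4$ we obtain $\E\Delta_N^p\le Ca_N^p$. It remains to note that $\sum_{2^i\le n}(2^ia_{2^i})^p\le C(na_n)^p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{direct}]
Cases (II) and (III) follow from Lemmas \ref{mom}(a) and \ref{heavy}. In case (I), Lemma \ref{mom}(b) shows that $\sum_{k\le n}(\log S_k-e_k)/(na_n)$ is tight, and that its terms with $k\le\eta n$ are negligible as $\eta\downarrow0$. By Lemma \ref{lin}, every limit point is therefore a translate of $I_1$, that is, of $\Gamma(1+\alpha)^{1/\alpha}Z$. This law has a unique median, so centering at medians gives convergence.
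\end{proof}

\section{Converse limit theorem}

\begin{thm}\label{converse}
Let $X$ be positive and non-degenerate. If \eqref{conv} holds with a non-degenerate $Y$, then one of {\rm(I)--(III)} holds. Limit laws in Theorem \ref{direct} that belong to different cases, or to different values of $\alpha$ or $\gamma$, are of different types.
\end{thm}

\begin{cor}\label{cor}
Relation \eqref{conv} is possible with a normal $Y$ if and only if $X$ is in the domain of attraction of the normal law. It is possible with $na_n=\sqrt n$, the norming of Theorem RW, if and only if $\E X^2<\infty$.
\end{cor}

For the rest of this section we assume \eqref{conv} with $Y$ non-degenerate. We first bound the constants $a_n$ and $b_n$. Let
\[
V_n=\frac1n\sum_{n_1<k\le n}\log S_k .
\]
Both $V_n$ and $G_n-V_n$ are increasing functions of $X_1,\dots,X_n$. By Harris' inequality, two increasing events in independent variables are positively correlated, and so are two decreasing events. If $z$ is a median of $G_n-V_n$, it follows that
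\[
\PP(V_n\ge x)\le2\PP(G_n\ge x+z),\qquad\PP(V_n\le x)\le2\PP(G_n\le x+z).
\]
Hence there are constants $v_n$ with
\begin{equation}\label{V}
V_n-v_n=O_P(a_n).
\end{equation}

\begin{lem}\label{apriori}
For every $K\ge1$ we have $\ell(Kn)-\ell(n)=O(1+a_n)$. Moreover, {\rm(R1)} holds, $a_n=O(\lambda(n))$ and $b_n=\ell(n)+O(\lambda(n))$.
\end{lem}

\begin{proof}
By Lemma \ref{basic}(b), $nV_n/(n-n_1)$ is at least $\ell(Kn)-\log(6K)$ with probability at least $1/(16K)$. It is at most $\ell(n)+\log8$ with probability at least $1/8$. So \eqref{V} gives the first assertion.

Now fix an integer $K\ge2$ such that every atom of $Y$ has mass less than $1-1/K$. Suppose that $\lambda(Kn)=o(a_n)$ along a subsequence. By \eqref{ineq}, $\lambda(n)$ and $\ell(Kn)-\ell(n)$ are then $o(a_n)$ too. By \eqref{sand} and Lemma \ref{basic}(a),(c),
\[
\liminf\PP(|G_n-\ell(n)|\le\eta a_n)\ge1-1/K\qquad(\eta>0),
\]
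contrary to the choice of $K$. Thus $1+a_n=O(\lambda(Kn))$.

The first assertion now gives $\ell(4Kn)-\ell(Kn)=O(\lambda(Kn))$. Taking $n=\lfloor t/K\rfloor$, we get $\ell(2t)-\ell(t)=O(\lambda(t))$, and (R1) follows from \eqref{ineq}. Hence $a_n=O(\lambda(n))$. Finally, $G_n-\ell(n)=O_P(\lambda(n))$ by \eqref{sand} and \eqref{up}, which gives the bound for $b_n$.
\end{proof}

The next lemma describes the subsequences on which the product can be linearized. Let $n_1\mu_n$ be a median of $S_{n_1}$, and put $B_n=na_n\mu_n$.

\begin{lem}\label{small}
Suppose that $a_n\to0$ and $\lambda(n)=O(1)$ along a subsequence. Then $n\mu_n\asymp c(n)$ on it. Along a further subsequence, $(S_n-n\mu_n)/B_n\tol\xi(1)$ for a L\'evy process $\xi$, and
\[
\frac{n'a_{n'}}{na_n}\to A(u)\quad\text{whenever }n'/n\to u\in(0,\infty).
\]
One of two alternatives holds.
\begin{enumerate}
\item[(a)] $\xi$ is deterministic and $A\equiv1$.
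\item[(b)] $Y$ is stable with some index $\alpha\in(0,2]$, its L\'evy measure does not charge $(-\infty,0)$, and for some $r\in[0,1)$,
\[
A(u)^\alpha=r+(1-r)u,\qquad\xi(1)\eql\Big(\frac{1-r}{\Gamma(1+\alpha)}\Big)^{1/\alpha}Y+\mathrm{const}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Replace $S_{n_1}$ by an independent copy $S'$ and keep the later summands. This turns $V_n$ into a variable $V_n'$ with the same law, and
\[
|V_n-V_n'|\ge\frac{|S_{n_1}-S'|}{2(S_n+S')} .
\]
The denominator is $O_P(c(n))$ by \eqref{up}. So \eqref{V} and the symmetrization inequality give $S_{n_1}-n_1\mu_n=O_P(a_nc(n))$. Lemma \ref{basic}(b) now shows that $n\mu_n\asymp c(n)$.

Thus Lemma \ref{lin} applies along a further subsequence, and we may assume that $((G_n-b_n)/a_n,\xi_n)\tol(Y,\xi)$. Put $R=Y-I_1$. If $n'/n\to u$, then $n'G_{n'}/(na_n)$, suitably centered, converges in law to $R+I_u$, jointly with $\xi_n$. In particular, $R+I_\eta$ is independent of $(\xi(t)-\xi(\eta))_{t\ge\eta}$. Letting $\eta\downarrow0$, we see that $R$ is independent of $\xi$.

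As $R+I_1$ is non-degenerate, so is every $R+I_u$, by \eqref{ups}. The convergence of types theorem shows that $A(u)\in(0,\infty)$ exists and that
\begin{equation}\label{types}
R+I_u\eql A(u)Y+\beta(u)
\end{equation}
for some $\beta(u)$. If $\xi$ is deterministic, this gives (a).

Otherwise $I_1$ is non-degenerate. For integer $u$, $I_u$ has the law of a sum of $u$ independent copies of $I_1$. Hence $A(u)\to\infty$ and $(I_u-\beta(u))/A(u)\tol Y$ as $u\to\infty$ through the integers. So $Y$ is stable, and like $I_u$ it has no L\'evy measure on $(-\infty,0)$.

The moduli of the characteristic functions in \eqref{types} show that $A(u)^\alpha$ is affine in $u$. It is positive and unbounded, and it equals $1$ at $u=1$, so it has the stated form. Dividing the characteristic functions for $u=2$ and $u=1$ gives $I_1\eql(1-r)^{1/\alpha}Y+\text{const}$. Since $\Psi$ determines $\psi$, (b) follows.
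\end{proof}

\begin{prop}\label{caseA}
If $\rho(x)\to0$ as $x\to\infty$, then {\rm(I)} holds.
\end{prop}

\begin{proof}
As before, $\lambda(t)\to1$, $c$ is regularly varying with index $1$, and $S_{\lceil nt\rceil}/c(n)\to t$ in probability. Lemma \ref{integral}, used with the constants $1$ and $\ell(n)$, gives $G_n-\ell(n)\to-1$ in probability. So $a_n\to0$, and Lemma \ref{small} applies to every subsequence. Also $n\mu_n\sim c(n)$, so that $B_{n'}/B_n\to A(u)$ in that lemma. We show that (b) always holds, with $r=0$.

Let
\[
\chi_n=n\,\E\min\big((X_1-X_2)^2/B_n^2,\,1\big)>0 .
\]
We apply the convergence criteria for triangular arrays to the symmetrized sums. In case (a) they give $\chi_n\to0$, while $\chi_{n'}/\chi_n\to u$ because $B_{n'}\sim B_n$. In case (b) they give
\[
\chi_n\to\kappa(1-r),\qquad\chi_{n'}\to\frac{\kappa(1-r)u}{r+(1-r)u},
\]
where $\kappa>0$ depends only on the law of $Y$.

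If (b) never occurred, then $\chi_n\to0$ and $\chi_{2n}/\chi_n\to2$ along the full sequence, which is impossible. So $Y$ is stable and $\kappa$ is defined. Put $y_n=\kappa/\chi_n$ and take $n'=n_1$. Both alternatives give
\[
y_n\sim(1+y_{n_1})/2,
\]
so this holds along the full sequence. It implies first that $y_n$ is bounded, and then, on taking upper and lower limits, that $y_n\to1$. Hence (b) always holds, with $r=0$.

Thus $(S_n-n\mu_n)/B_n$ is tight and its limit points are translates of one stable law. It converges after centering at medians. The index is at least $1$, since $\alpha<1$ would give $\rho(x)\to1-\alpha$.
\end{proof}

In the remaining case we must exclude laws $X$ that look light-tailed on some scales and heavy-tailed on others.

\begin{prop}\label{regular}
If $\limsup_{x\to\infty}\rho(x)>0$, then $Y$ is unbounded above, $a_n\asymp\lambda(n)$, and {\rm(R1)--(R3)} hold. Moreover,
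\begin{equation}\label{mono}
\liminf a_{n'}/a_n\ge1\quad\text{whenever }n\le n'=O(n).
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: $Y$ is unbounded above.} We find a subsequence along which
\begin{equation}\label{unb}
\liminf\PP\big(\log S_{n_1}-\ell(n)>M\lambda(n)\big)>0\quad\text{for every }M.
\end{equation}
This suffices. Indeed, $\PP(D_n\le C\lambda(n))\ge1/2$ for some $C$, and this event is increasing. By Harris' inequality and \eqref{sand},
\[
\liminf\PP\big(G_n-\ell(n)>(M/2-C)\lambda(n)\big)>0,
\]
and the bounds for $a_n$ and $b_n$ in Lemma \ref{apriori} give the claim.

Suppose that $\lambda(t)\to\infty$. Then there are infinitely many $n$ with $\lambda(t)\ge\lambda(n)/2$ for all $t\ge n$. For these, \eqref{id} gives $\ell(Kn)-\ell(n)\ge\lambda(n)(\frac12\log K-1)$, and \eqref{unb} follows from Lemma \ref{basic}(b).

Otherwise there are $t_j\to\infty$ such that $\lambda(t_j)$ is bounded and $\rho(c(t_j))$ is bounded away from $0$. This is clear if $\lambda$ is bounded. If it is not, $\lambda$ crosses some interval $[M_0,M_0+1]$ with $M_0\ge2$ upwards infinitely often. Each crossing contains a point where \eqref{der} holds and $\lambda'>0$. At such a point $t\ell'>\lambda\ge2$, so $\rho(c(t))>1/2$.

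For $n=\lfloor t_j\rfloor$, $\lambda(n)$ is bounded and $n\PP(X>c(n))$ is bounded away from $0$. So, for every fixed $k$, the probability that at least $k$ of $X_1,\dots,X_{n_1}$ exceed $c(n)$ has a positive lower limit. This gives \eqref{unb}.

\emph{Step 2: \eqref{mono} holds along any subsequence on which $\lambda(n)=O(a_n)$.} By Lemma \ref{apriori} and \eqref{poly}, $a_{n'}/a_n$ and $(b_{n'}-b_n)/a_n$ are bounded. Let $(A,\beta)$ be a limit point of this pair. Since $G_{n'}\ge G_n$, we have $\PP(AY+\beta>y)\ge\PP(Y>y)$ for all $y$. As $Y$ is unbounded above, this forces $A\ge1$.

\emph{Step 3: $h_n=\lambda(n)/(1+a_n)$ is bounded.} By \eqref{ineq} and Lemma \ref{apriori}, there is $C_0$ with
\[
\lambda(2n)\le\lambda(n)/2+C_0(1+a_n).
\]
If $h_n>4C_0$ for all large $n$, then $\lambda(2n)\le\frac34\lambda(n)$ for all large $n$, contrary to $\lambda\ge1$. So $h_n\le4C_0$ infinitely often.

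For every sufficiently large $n$ with $h_n\le4C_0$, we have
\[
1+a_{n'}\ge\tfrac34(1+a_n)\qquad(n\le n'\le2n).
\]
This is trivial if $a_n\le1/3$, and follows from Step 2 otherwise. Hence $h_{2n}\le\frac43(2C_0+C_0)=4C_0$, and $h_{n'}\le C$ for $n\le n'\le2n$. Induction proves the claim. In particular, Step 2 applies whenever $a_n$ is bounded away from $0$.

\emph{Step 4: $\liminf a_n>0$.} If $a_n\to0$, then $\lambda$ is bounded. Lemma \ref{small} then gives $\PP(S_n>Cc(n))\to0$ along a part of the subsequence in \eqref{unb}, a contradiction. So $\limsup a_n>0$.

Suppose that $\liminf a_n=0$, and let $0<\eta<\limsup a_n$. The set
\[
\mathcal N_\eta=\{n:a_n\ge\eta>a_{2n+1}\}
\]
is infinite. Otherwise $a_n\ge\eta$ on a whole orbit of the map $n\mapsto2n+1$, and Step 2 gives $\liminf a_n\ge\eta$. By Step 2 again, $a_{2n+1}/a_n\to1$ and $a_n\to\eta$ along $\mathcal N_\eta$.

Letting $\eta\downarrow0$ and choosing a diagonal sequence, we get $a_n\to0$, $\lambda(n)=O(1)$ and $a_{2n+1}/a_n\to1$. In Lemma \ref{small} this means $A(2)=2$. So (b) holds with $\alpha\le1$, and
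\begin{equation}\label{power}
\PP(Y>y)\sim Cy^{-\alpha}\qquad(y\to\infty).
\end{equation}

Now fix $\eta$. Let $G_n'$ and $G_n''$ be the independent copies of $G_n$ formed from the summands with odd and with even indices. The $k$th partial sum of either family is at most $S_{2k}$, so
\[
(2n+1)G_{2n+1}\ge\log X_1+2n\max(G_n',G_n'').
\]
Along $\mathcal N_\eta$, $\lambda(n)$ is bounded. Since $\ell(n)-\ell(s)\le n\lambda(n)/s$ for every fixed $s$, we have $b_n=o(n)$ there. Let $\beta$ be a limit point of the bounded sequence $(b_{2n+1}-b_n)/a_n$, $n\in\mathcal N_\eta$. The last display gives
\[
\PP(Y+\beta>y)\ge1-\PP(Y\le y)^2\sim2\PP(Y>y),
\]
contrary to \eqref{power}.

Thus $\liminf a_n>0$. With Step 3 and Lemma \ref{apriori}, this gives $a_n\asymp\lambda(n)$. So \eqref{mono} holds along the full sequence, and (R2) follows.

\emph{Step 5: {\rm(R3)} holds.} Suppose that $z_j\to\infty$ and $\rho(z_j)\le j^{-2}$. By concavity, $m(z_j)\le m(yz_j)\le(1+yj^{-2})m(z_j)$ for $y\ge1$. So Lemma \ref{basic}(d) applies with $x_n=jz_j$ and $n=\lfloor1/\theta(jz_j)\rfloor$. It shows that
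\[
2G_{2n}-G_n-\log x_n=\frac1n\sum_{n<k\le2n}\log\frac{S_k}{x_n}\to\int_1^2\log t\,dt
\]
in probability. Since $\liminf a_n>0$, convergence of types gives $a_{2n}/a_n\to1/2$ along this subsequence. This contradicts \eqref{mono}.
\end{proof}

We come to the tail estimate. Let $H(z)=\PP(\log X>z)$, and for $q<x$ put
\[
J(x,q)=\int_0^1H\Big(q+\frac{x-q}{1-s}\Big)ds=(x-q)\int_x^\infty\frac{H(z)}{(z-q)^2}\,dz .
\]
The argument of $H$ in the first integral is the level to which a path staying at $q$ until time $s$ must jump in order to have average $x$ on $[0,1]$. The second integral shows that
\begin{equation}\label{J}
\frac{x-q'}{x-q}\le\frac{J(x,q')}{J(x,q)}\le\frac{x-q}{x-q'}\qquad(q\le q'<x).
\end{equation}

\begin{prop}\label{tail}
Assume {\rm(R1)--(R3)}. For every $\varepsilon>0$ there is $v_0$ with the following property. For every $v_1>v_0$ and all sufficiently large $n$,
\[
\Big|\frac{\PP(G_n>x)}{nJ(x,\ell(n))}-1\Big|\le\varepsilon\quad\text{whenever }\ v_0\le\frac{x-\ell(n)}{\lambda(n)}\le v_1 .
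\]
\end{prop}

\begin{proof}
Write $q=\ell(n)$, $y=x-q=v\lambda(n)$, $x'=q+y/2$ and $J=J(x,q)$. Note that $y\ge v$. Define $\tau\ge\tau'\ge1$ by
\[
\ell(n\tau)=x,\qquad\ell(n\tau')=x'.
\]
Below, $v_0$ is large, $n$ is large in terms of $v_1$, and the constants depend on neither.

By \eqref{id} and (R2), for $s_0(K)\le s\le t\le Ks$,
\begin{equation}\label{log}
\lambda(s)\Big(\frac1{C_1}\log\frac ts-1\Big)\le\ell(t)-\ell(s)\le\lambda(t)\Big(1+C_1\log\frac ts\Big).
\end{equation}
The left inequality shows that $\tau$ is bounded in terms of $v_1$. By \eqref{poly}, $\tau'\to\infty$ as $v\to\infty$, uniformly in $n$.

We first bound $J$ from below. With $K_0=e^{2C_1}$, \eqref{log} gives $\ell(K_0n\tau)\ge x+\lambda(n\tau)$. So $nH(x+\lambda(n\tau))\ge\delta/(K_0\tau)$ by (R3), and
\[
nJ\ge\frac\delta{K_0\tau}\cdot\frac{\lambda(n\tau)}{y+\lambda(n\tau)} .
\]
By (R2), $y\le C_1v\lambda(n\tau)$. By \eqref{log} and (R2), also $y/2\le C_1\lambda(n\tau)(1+C_1\log\tau')$. Therefore
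\begin{equation}\label{Jlow}
1/\tau\le C\min(v,\log\tau')\,nJ .
\end{equation}

\emph{Upper bound.} If $G_n>x$, then $S_n>e^x$. Recall that $S_{n,j}=S_n-X_j$. We claim that
\begin{equation}\label{two}
\PP\big(S_n>e^x,\ \min_jS_{n,j}>e^{x'}\big)\le\frac8{\tau\tau'} .
\end{equation}
On this event there are two possibilities. Either some $X_j$ exceeds $e^x/4$, while $S_{n,j}>e^{x'}$. Or the first partial sum above $e^x/4$ is at most $e^x/2$, and the later summands add up to more than $e^x/2\ge e^{x'}$. By independence and Lemma \ref{basic}(a), each possibility has probability at most $n\theta(e^x/4)\,n\theta(e^{x'})\le4/(\tau\tau')$. This proves \eqref{two}.

Now let $G_n>x$ and $S_{n,j}\le e^{x'}$. Then $X_j\ge(1-e^{-y/2})S_n$, so $\log S_n\le\log X_j+\eta$ with $\eta=2e^{-v/2}$. Put $s_j=(j-1)/n$ and $\zeta_j=\max(q,\log S_{n,j})$. Then $x<s_j\zeta_j+(1-s_j)(\log X_j+\eta)$, that is,
\[
\log X_j>\zeta_j-\eta+\frac{x-\zeta_j}{1-s_j}.
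\]
Here $\zeta_j$ is independent of $X_j$, and its law does not depend on $j$. We sum over $j$, compare the sum with an integral, and use \eqref{J}. This gives
\[
\PP(G_n>x)\le\frac8{\tau\tau'}+H(x-\eta)+nJ(x-\eta,q-\eta)\,\E\Big[\frac y{x-\zeta_1};\ \zeta_1\le x'\Big].
\]
We have $nH(x-\eta)\le e^\eta/\tau$ and $J(x-\eta,q-\eta)\le J+\eta H(x-\eta)/y$. Together with \eqref{Jlow}, these yield
\[
\frac{\PP(G_n>x)}{nJ}\le\frac{C\log\tau'}{\tau'}+\frac{Cv}n+(1+C\eta)\Big(1+2\,\E\min\Big(\frac{\zeta_1-q}{v\lambda(n)},1\Big)\Big).
\]
By \eqref{up}, the right side is at most $1+\varepsilon$ when $v_0$ and $n$ are large.

\emph{Lower bound.} Let $q'=q-\varepsilon y$, where we may assume $\varepsilon<1/2$. For $j\le n$ with $s_j\ge v^{-2}$, let
\[
E_j=\Big\{S_{n,j}\le e^{x'},\ \ G_{j-1}\ge q',\ \ \log X_j>q'+\frac{x-q'}{1-s_j}\Big\}.
\]
These events are disjoint, since $X_j>S_{n,j}$ on $E_j$. On each of them,
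\[
G_n\ge s_jG_{j-1}+(1-s_j)\log X_j>x .
\]
The first two conditions in $E_j$ do not involve $X_j$. The first fails with probability at most $1/\tau'$. For the second, put $N=j-1\in[n/v^2,n]$. By \eqref{sand} and \eqref{log},
\[
G_N\ge\ell(N)-D_N\ge q-\lambda(n)(1+2C_1\log v)-D_N ,
\]
and $\lambda(N)\le C_1\lambda(n)$. By Lemma \ref{basic}(c), the two conditions therefore hold together with probability at least $1-\varepsilon$ when $v_0$ is large.

The probabilities of the third condition, summed over all $j\le n$, give at least $nJ(x,q')\ge nJ/(1+\varepsilon)$. The indices with $s_j<v^{-2}$ contribute at most $(v^{-2}+n^{-1})/\tau$. By \eqref{Jlow},
\[
\frac{\PP(G_n>x)}{nJ}\ge(1-\varepsilon)\Big(\frac1{1+\varepsilon}-\frac Cv-\frac{Cv}n\Big).
\]
As $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
By Proposition \ref{caseA} we may assume that $\limsup\rho(x)>0$. Then Propositions \ref{regular} and \ref{tail} apply. Let $T(v)=\PP(Y>v)$, which is positive for all $v$.

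\emph{Step 1: the constants vary regularly.} Let $n'/n\to u>1$ along a subsequence. Pass to a further one on which $a_{n'}/a_n\to A\in[1,\infty)$ and $(b_{n'}-b_n)/a_n\to\beta$. Apply Proposition \ref{tail} to $n$ and to $n'$ at the same point $x=b_{n'}+a_{n'}v$, with $v$ large. By \eqref{J}, $J(x,\ell(n'))/J(x,\ell(n))=1+O(1/v)$. Letting $n\to\infty$, we get
\begin{equation}\label{fe}
T(v)\sim u\,T(Av+\beta)\qquad(v\to\infty).
\end{equation}
This holds first outside a countable set of $v$, and then for all $v$ by right continuity.

We iterate \eqref{fe}. If $A>1$, then $-\log T(v)\sim(\log u/\log A)\log v$. If $A=1$, then $\beta>0$ and $-\log T(v)\sim(\log u/\beta)\,v$. But $T$ depends neither on $u$ nor on the subsequence. So there are two possibilities.

In the first, $A=1$ and $\beta=\beta_0\log u$ always, for a fixed $\beta_0>0$. Rescaling $a_n$ and $Y$, we take $\beta_0=1$. We then put $\gamma=0$ and $d_n=b_n$.

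In the second, $A=u^\gamma$ always, for a fixed $\gamma>0$. Then $a_n$ is regularly varying with index $\gamma$. By \eqref{fe} and monotonicity, $T$ is regularly varying with index $-1/\gamma$. By \eqref{id}, $\ell(n)=O(a_n)$, and so $b_n=O(a_n)$. We then put $d_n=a_n/\gamma$.

In both cases $d_n=\ell(n)+O(a_n)$. With $g=g_\gamma$, and for $n'/n\to u\in(0,\infty)$,
\begin{equation}\label{flow}
\frac{a_{n'}}{a_n}\to u^\gamma,\qquad\frac{d_{n'}-d_n}{a_n}\to g(u).
\end{equation}
Also $T(g(hw))/T(g(w))\to1/h$ as $w\to\infty$, for every $h>0$. Finally, the upper and lower limits in $n$ of $\PP(G_n>d_n+a_nv)$ are both asymptotic to $T(v)$ as $v\to\infty$.

\emph{Step 2: $\log X$ is attracted to an extreme value law.} Let $\nu_n(z)=nH(d_n+a_nz)$. Let $\kappa_*\le\kappa^*$ be the lower and upper limits of $nH(d_n)$, in $[0,\infty]$. By \eqref{flow}, $d_n+a_ng(w)$ eventually lies above $d_{n'}$ if $n'/n\to u<w$, and below it if $n'/n\to u>w$. Since $H$ is monotone,
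\[
\liminf_n\nu_n(g(w))=\frac{\kappa_*}w,\qquad\limsup_n\nu_n(g(w))=\frac{\kappa^*}w\qquad(w>0).
\]

On the other hand, $nJ(d_n+a_nv,d_n)=v\int_v^\infty\nu_n(z)z^{-2}dz$. By Proposition \ref{tail} and \eqref{J}, the upper and lower limits in $n$ of $\int_v^\infty\nu_n(z)z^{-2}dz$ are both asymptotic to $T(v)/v$.

Fix $h>1$, and take $v=g(w)$ and $v'=g(hw)$. As $w\to\infty$ we have $v'/v\to h^\gamma$. So the upper and lower limits in $n$ of $\int_v^{v'}\nu_n(z)z^{-2}dz$ are both asymptotic to $(1-h^{-1-\gamma})T(v)/v$. Since $\nu_n$ is monotone, it follows that
\begin{equation}\label{squeeze}
(1-o(1))\frac{\kappa^*}{hw}\le\frac{(1-h^{-1-\gamma})\,T(v)}{1-v/v'}\le(1+o(1))\frac{\kappa_*}w .
\end{equation}
Thus $\kappa_*>0$, $\kappa^*<\infty$ and $\kappa^*\le h\kappa_*$. Letting $h\downarrow1$ gives $\kappa_*=\kappa^*=:\kappa$. So $\nu_n(g(w))\to\kappa/w$, which is \eqref{mda} after a change of constants.

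If $\gamma=0$, we shift $b_n$ and $Y$ so that $\kappa=1$. Then \eqref{mda} and \eqref{conv} hold with the same constants, and \eqref{squeeze} with $h\downarrow1$ gives
\begin{equation}\label{exptail}
T(v)\sim e^{-v}/v .
\end{equation}

\emph{Step 3: the tail of $X$.} We claim that $1/a_n$ converges to some $\alpha\in[0,1)$. If $\gamma>0$, it converges to $0$. Let $\gamma=0$, and let $\alpha$ be a limit point of the bounded sequence $1/a_n$. By Lemma \ref{heavy}, either $\alpha=0$ and $Y\eql Y_0^*$, or $0<\alpha<1$ and $Y\eql Y_\alpha$. These laws are distinct by \eqref{order}, so the limit point is unique.

For $z\to\infty$ let $n=\lfloor\kappa/H(z)\rfloor$. Then $nH(z)\to\kappa$, so $z=d_n+o(a_n)$. For $x>0$ we get $z+\log x=d_n+a_n(\alpha\log x+o(1))$, and hence
\[
H(z+\log x)/H(z)\to x^{-\alpha}.
\]
Thus (II) holds if $\alpha>0$, and (III) holds if $\alpha=0$.

\emph{Step 4: the types are distinct.} Apply Steps 1 and 2 to the convergences in cases (II) and (III) of Theorem \ref{direct}. They show that $Y_0^*$ and every $Y_\alpha$ satisfy \eqref{exptail}. Two laws of the same type with this tail must coincide, which \eqref{order} excludes. For $\gamma>0$, $Y^*_\gamma$ is bounded below and has a regularly varying tail with index $-1/\gamma$. The stable laws of case (I) are unbounded below, and their upper tails are Gaussian or regularly varying with index $-\alpha$. So no two of the laws are of the same type.
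\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Sufficiency follows from Theorem \ref{direct}. By Theorem \ref{converse} and convergence of types, a normal limit occurs only in case (I) with $\alpha=2$. This is also the only case in which $na_n$ has index $1/2$. In that case $na_n\asymp B_n$, where $B_n$ norms $S_n$. Finally, $B_n\asymp\sqrt n$ if and only if $\E X^2<\infty$.
\end{proof}

\section{Almost sure limit theorem}

Almost sure limit theorems with logarithmic weights go back to Brosamler \cite{Br} and Schatte \cite{Sc}. For the product of partial sums, such a theorem was proved by Gonchigdanzan and Rempa{\l}a \cite{GR} under finite variance, and in \cite{Go,GK} for stable laws with $1<\alpha\le2$. With the classification in hand, no hypothesis beyond the weak limit theorem is needed.

\begin{thm}\label{as}
Let $X$ be positive and non-degenerate, and let \eqref{conv} hold with a non-degenerate $Y$. Then, almost surely,
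\[
\lim_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac1n\,\mathbf 1\Big\{\frac{G_n-b_n}{a_n}\le x\Big\}=\PP(Y\le x)
\]
at every continuity point $x$ of the right side.
\end{thm}

\begin{proof}
We use the method of Lacey and Philipp \cite{LP}. By Theorem \ref{converse} and convergence of types, we may take the constants from Theorem \ref{direct}. Let $f$ be bounded and Lipschitz, and let $p$ and $e_k$ be as in Lemma \ref{mom}. Put
\[
f_n=f\Big(\frac1{na_n}\Big(\sum_{k\le n}\log\hat S_k-nb_n\Big)\Big).
\]
Since $na_n\to\infty$, we have $f_n-f((G_n-b_n)/a_n)\to0$ a.s. In particular $\E f_n\to\E f(Y)$.

Let $j\le n$ and $l=\lfloor\sqrt{jn}\rfloor$. Obtain $f_{n,l}$ from $f_n$ by replacing $\log\hat S_k$ with $e_k$ for all $k\le l$. By Lemma \ref{mom} and Potter's bounds,
\[
\E|f_n-f_{n,l}|\le C\Big(\frac{la_l}{na_n}\Big)^p\le C(l/n)^{p/3}.
\]
The variable $f_{n,l}$ depends on $X_1,\dots,X_l$ only through $S_l$. So it has the same covariance with each of the $\lfloor l/j\rfloor$ independent copies of $f_j$ formed from disjoint blocks of these summands. The Cauchy--Schwarz inequality, applied to the average of the copies, gives
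\[
|\operatorname{Cov}(f_j,f_{n,l})|\le C\lfloor l/j\rfloor^{-1/2}.
\]
This is a crude form of the maximal correlation bound of \cite{DKS}. Altogether $|\operatorname{Cov}(f_j,f_n)|\le C(j/n)^{p/6}$, and therefore
\[
\operatorname{Var}\Big(\sum_{n\le N}\frac{f_n}n\Big)=O(\log N).
\]
By Chebyshev's inequality and the Borel--Cantelli lemma, $(\log N)^{-1}\sum_{n\le N}f_n/n\to\E f(Y)$ a.s.\ along $N=\lceil e^{i^2}\rceil$. Since $f$ is bounded, the convergence extends to all $N$. It remains to let $f$ run through a countable convergence-determining class.
\end{proof}

\end{document}
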